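\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lip}{lip}

\begin{document}

\begin{center}
{\LARGE Solvability of the Sweeping Process\\[4pt] and of the Subgradient Flow}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} The sweeping process $-\dot\gamma(t)\in N_{S(t)}(\gamma(t))$ of a Lipschitz moving closed set in $\R^n$ is always solvable if the normal cone is convexified. For the limiting normal cone, solvability is known in the o-minimal case, and it is a standing assumption in the desingularization theory of \cite{DT}. We determine the dimensions in which it holds, and we do the same for the subgradient flow $-\dot\gamma\in\partial f(\gamma)$ of a locally Lipschitz function. For $n\ge3$, every $\mathcal C^1$ function has an arbitrarily small Lipschitz perturbation with the same critical points and without any nonconstant subgradient curve. For $n=2$, every locally Lipschitz function has a subgradient curve from every point, and every Lipschitz sweeping process formed by the sublevel sets of a continuous function is solvable. For general Lipschitz moving sets, solvability already fails in the plane.

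\tableofcontents

\section{Introduction}

Moreau \cite{M} proved that if a closed convex set $S(t)$ moves in a Lipschitz way, then the sweeping process
\begin{equation}\label{SP}
-\dot\gamma(t)\in N_{S(t)}(\gamma(t))\quad\text{a.e.},\qquad \gamma(t)\in S(t),
\end{equation}
has a solution from every initial point. For nonconvex sets, $N$ is usually taken to be the limiting normal cone, the basic normal cone of variational analysis \cite{RW}. This cone may be nonconvex, so the inclusion need not survive weak convergence of velocities. The following two results are available.

\begin{theorem}[known existence results]\label{known}
Let $S:[0,1]\rightrightarrows\R^n$ have nonempty closed values and be Lipschitz for the Hausdorff distance. Let $x_0\in S(0)$.
\begin{enumerate}
\item[a)] \textup{(Benabdellah \cite{B}, Colombo and Goncharov \cite{CG})} If $N$ is replaced by its closed convex hull, the Clarke normal cone, then \eqref{SP} has a solution with $\gamma(0)=x_0$.
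\item[b)] \textup{(Georgiev and Ribarska \cite{GR})} If $S$ is definable in an o-minimal structure, then \eqref{SP} itself has such a solution.
\end{enumerate}
\end{theorem}

\noindent See \cite[Section 6]{DD} for a discussion, and \cite{BR} for the related projection process. The state of knowledge is similar for the subgradient flow
\begin{equation}\label{SF}
-\dot\gamma(t)\in\partial f(\gamma(t))\quad\text{a.e.},
\end{equation}
where $f$ is locally Lipschitz and $\partial f$ is the limiting subdifferential. The convexified inclusion is always solvable. The inclusion \eqref{SF} is solvable when $f$ is concave \cite{BCC}, when $\partial f$ has convex values or obeys a chain rule \cite{RS}, and when $f$ is semialgebraic \cite{DIL}. It is easy to write nonconvex inclusions without solutions, such as $\dot x=-\operatorname{sign}x$ with the two values $\pm1$ at the origin. Such examples say nothing about \eqref{SF}, because the subdifferential of $|x|$ contains the missing velocity. To our knowledge, it has remained undecided whether \eqref{SP} and \eqref{SF} are solvable for all Lipschitz data.

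This question underlies the characterizations of the Kurdyka--\L ojasiewicz (K\L) inequality by lengths of orbits. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} work with semiconvex functions, for which the flow exists. Daniilidis and Tapia-Garc\'ia \cite{DT} treat sweeping processes with smooth graph, and list the existence of orbits as their assumption (A1). In both works, one obtains information at a point by following an orbit issued from it.

We obtain the following results.
\begin{itemize}
\item In dimension $n\ge3$, existence can fail at all noncritical points at once. Every $\mathcal C^1$ function is a limit, in Lipschitz norm, of functions that have the same critical points and no nonconstant subgradient curve, even up to reparametrization (Theorem~A). This produces Lipschitz families of shrinking compact sets all of whose orbits are constant.
\item In the plane, \eqref{SP} is solvable for every Lipschitz family of sublevel sets of a continuous function (Theorem~B). Consequently \eqref{SF} is solvable for every locally Lipschitz function. No chain rule, regularity or definability is assumed.
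\item If the sets are not nested, \eqref{SP} can fail to have a solution in the plane (Proposition~\ref{wave}).
\item For locally Lipschitz functions, length control of subgradient curves implies the K\L-inequality in the plane, and does not imply it in higher dimension (Corollary~\ref{KL}).
\end{itemize}

Theorem~A rests on a line that attracts all nearby curves in finite time, although no subgradient is parallel to it. The attraction comes from oscillations on all scales. The idea of stabilizing by oscillation where a static field meets a topological obstruction is familiar in control theory \cite{C}, and the averaging argument we use is classical. The proof of Theorem~B is topological. A limit of the catching-up algorithm can violate \eqref{SP} only by following a reentrant corner of the moving set, and one long step of the algorithm drives it away from that corner. The nearest antecedents we know are the existence theorems for scalar equations with one-sided discontinuities, see \cite{HR}.

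Section~\ref{prelim} collects the notation. The results are stated in Section~\ref{main}, and Theorems~A and~B are proved in Section~\ref{proofs}.

\section{Notation and Preliminaries}\label{prelim}

We write $\BB$ for the closed unit ball, $d(x,C)$ for the distance to a set, $|E|$ for the Lebesgue measure of $E\subset\R$, and $\ell(\gamma)$ for the length of a curve. We set $[f\le r]=\{x:f(x)\le r\}$ and $\one=(1,\dots,1)$.

\subsection{Normals and subgradients}

Let $C\subset\R^n$ be closed and $x\in C$. A vector $v$ is a \emph{proximal normal} to $C$ at $x$ if $x$ is a nearest point of $C$ to $x+\lambda v$ for some $\lambda>0$. The \emph{limiting normal cone} $N_C(x)$ consists of the limits of proximal normals at points of $C$ tending to $x$.

Let $f$ be locally Lipschitz. A vector $p$ is a \emph{Fr\'echet subgradient} at $x$ if $f(y)\ge f(x)+\langle p,y-x\rangle+o(\|y-x\|)$. The \emph{limiting subdifferential} $\partial f(x)$ consists of the limits of Fr\'echet subgradients at points tending to $x$. It has closed graph. The point $x$ is \emph{critical} if $0\in\partial f(x)$. We denote by $\lip h(x)$ the infimum of the Lipschitz constants of $h$ on neighborhoods of $x$. For locally Lipschitz $f$ and $h$ we have, by \cite[9.13, 10.9, 10.3]{RW},
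\begin{align}
\partial(f+h)(x)&\subset\partial f(x)+\lip h(x)\,\BB,\label{sum}\\
N_{[f\le f(x)]}(x)&\subset\R_+\partial f(x)\quad\text{if $x$ is not critical.}\label{level}
\end{align}
We shall often use the fact that the derivative of an absolutely continuous function vanishes almost everywhere on the preimage of a countable set.

\subsection{Orbits and catching-up polygons}

An \emph{orbit} of $S$ is an absolutely continuous solution of \eqref{SP}. A \emph{subgradient curve} of $f$ is an absolutely continuous solution of \eqref{SF}.

\begin{definition}[subgradient path]
A \emph{subgradient path} of $f$ is an absolutely continuous curve, defined on a compact interval, with $-\dot\gamma(t)\in\R_+\partial f(\gamma(t))$ for almost every $t$.
\end{definition}

\noindent The arc length parametrization of a nonconstant subgradient path is again a subgradient path. By \eqref{level}, every orbit of a family of noncritical sublevel sets of $f$ is a subgradient path.

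\begin{definition}[catching-up polygon]
Given $x_0\in S(0)$ and a partition $0=t_0<\dots<t_m=b$, let $x_i$ be a nearest point of $S(t_i)$ to $x_{i-1}$. The piecewise affine curve $P$ with $P(t_i)=x_i$ is a \emph{catching-up polygon}. The intervals $[t_{i-1},t_i]$ are its \emph{steps}, the segments $[x_{i-1},x_i]$ are its \emph{edges}, and the largest length of a step is its \emph{mesh}.
\end{definition}

\section{Solvability in terms of the dimension}\label{main}

\subsection{Theorem A (nonexistence in dimension at least three)}

\begin{theoremA}
Let $n\ge3$, $f_0\in\mathcal C^1(\R^n)$ and $\eps\in(0,1)$. There is a Lipschitz function $h:\R^n\to\R$ with $|h|\le\eps$ such that $f=f_0+h$ has the following properties.
\begin{enumerate}
\item[a)] \textbf{(Smallness)} $\lip h(x)\le\eps\min\{1,\|\nabla f_0(x)\|\}$ for all $x$. In particular, $f$ and $f_0$ have the same critical points.
\item[b)] \textbf{(Regularity)} $f$ is strictly differentiable outside a countable union of hyperplanes.
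\item[c)] \textbf{(No dynamics)} Every subgradient path of $f$ is constant. In particular, no subgradient curve starts at a noncritical point.
\end{enumerate}
\end{theoremA}

\begin{corollary}[a sweeping process without moving orbits]\label{nosweep}
For $n\ge3$ there is a Lipschitz map $S:[0,1]\rightrightarrows\R^n$, whose values are compact star-shaped sublevel sets of a locally Lipschitz function, such that every orbit is constant. No orbit starts from a boundary point of $S(t)$ at any time $t<1$.
\end{corollary}

\noindent\textbf{Proof.} Apply Theorem~A with $f_0(x)=\|x\|^2-2$ and $\eps=1/4$, and set $S(t)=[f\le-t]$. Along rays from the origin, $f$ increases at rate at least $\frac32\|x\|$, and this rate exceeds $1$ on $[f\ge-1]$. Thus $S(t)$ is compact and star-shaped, and $S$ is $1$-Lipschitz. Orbits are subgradient paths, so they are constant. A boundary point of $S(t)$ lies in no later set. \hfill$\Box$

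\subsection{Theorem B (existence in the plane)}

\begin{theoremB}
Let $f:\R^2\to\R$ be continuous with $f(x_0)=0$, and let $S(t)=[f\le-t]$. Assume that for some $b,L>0$,
\begin{equation}\label{Lip}
d(x,S(t))\le L(t-s)\quad\text{whenever }0\le s\le t\le b,\ x\in S(s),\ \|x-x_0\|\le Ls.
\end{equation}
Then $S$ has an $L$-Lipschitz orbit $\gamma:[0,b]\to\R^2$ with $\gamma(0)=x_0$ and $f(\gamma(t))=-t$. This orbit is a uniform limit of catching-up polygons with mesh tending to zero.
\end{theoremB}

\noindent Condition \eqref{Lip} holds whenever $S$ is Lipschitz. A point with $f(x_0)<0$ can rest until time $-f(x_0)$, so the normalization $f(x_0)=0$ costs nothing. We do not claim that every limit of catching-up polygons is an orbit. We also leave open the case of nested sets that are not sublevel sets of a continuous function.

\begin{corollary}[planar subgradient flows]\label{planarflow}
Let $f:\R^2\to\R$ be locally Lipschitz. Every point $x_0$ is the initial point of a subgradient curve. If $x_0$ is not critical, this curve can be chosen with $f$ strictly decreasing along it.
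\end{corollary}

\noindent\textbf{Proof.} At a critical point, take the constant curve. Otherwise we may assume $f(x_0)=0$, and choose $R,m,M>0$ such that $m\le\|p\|\le M$ for all subgradients at points of $x_0+3R\BB$. Put $L=2/m$ and $b=R/L$.

Let $x,s,t$ be as in \eqref{Lip}. Ekeland's principle for $u=\max\{f+t,0\}$ gives a point $y$ with $\|y-x\|\le Lu(x)\le L(t-s)$ that minimizes $u+\frac m2\|\cdot-y\|$. If $u(y)>0$, then $f$ has a subgradient of norm at most $m/2$ at $y$, which is impossible. Hence $y\in S(t)$ and \eqref{Lip} holds.

The orbit given by Theorem~B satisfies $1/M\le\|\dot\gamma\|\le L$ almost everywhere. By \eqref{level}, for almost every $t$ there is a least $\lambda(t)>0$ with $-\dot\gamma(t)\in\lambda(t)\partial f(\gamma(t))$. The function $\lambda$ is measurable and takes values in $[M^{-2},L/m]$. In the new time $\int_0^t\lambda$, the curve solves \eqref{SF}. \hfill$\Box$

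\subsection{Sets that are not nested}

\begin{proposition}[a travelling wave]\label{wave}
There is a Lipschitz map $S:[0,1]\rightrightarrows\R^2$, whose values are graphs of Lipschitz functions on $[-2,2]$, such that no orbit starts from $(0,0)\in S(0)$.
\end{proposition}

\noindent\textbf{Proof.} Set $g(t,x)=0$ for $t-x\le0$. For $j\ge1$ set
\[
g(t,x)=4^{-j}\,d\big(4^j(x-4t),\Z\big)\qquad\text{if }t-x\in I_j:=[2\cdot4^{-j},3\cdot4^{-j}].
\]
On the $j$-th strip we have $|g|\le4^{-j}$, and $I_j$ is at distance at least $4^{-j}$ from $(-\infty,0]$ and from the other intervals. So $g$ is Lipschitz, and we extend it to an $M$-Lipschitz function on $\R^2$. Let $S(t)$ be the graph of $g(t,\cdot)$ over $[-2,2]$.

Suppose that $\gamma(t)=(x(t),g(t,x(t)))$ is an orbit from $(0,0)$, defined on an interval so short that $|x(t)|<2$. At almost every time at which $g$ is smooth near $(t,x(t))$, the velocity is orthogonal to $(1,g_x)$, so
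\[
\dot x=-g_tg_x/(1+g_x^2).
\]
Thus $\dot x=0$ almost everywhere on $\{t-x<0\}$. Inside a strip, $\dot x=2$ on the smooth pieces, and $\dot x=4$ almost everywhere on the lines where $g$ has a kink. The function $t-x(t)$ therefore cannot become negative, and it cannot cross any $I_j$ upwards. It follows that $\gamma(t)=(t,0)$ and $\dot\gamma=(1,0)$.

However, every proximal normal $(v_1,v_2)$ to the graph of an $M$-Lipschitz function, at an interior point, satisfies $|v_1|\le M|v_2|$. The same then holds for limiting normals, so $(-1,0)$ is not one of them. \hfill$\Box$

\bigskip

In $\R$ every closed cone is convex, so Theorem~\ref{known}(a) applies to \eqref{SP} itself. Theorem~B and Corollary~\ref{planarflow} pass to $n=1$ by adding a dummy variable. We obtain the following classification.

\begin{corollary}[the critical dimensions]
Local solvability from every initial point holds
\begin{enumerate}
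\item[a)] for all Lipschitz sweeping processes with closed values in $\R^n$ if and only if $n=1$;
\item[b)] for all Lipschitz sweeping processes $S(t)=[f\le-t]$, with $f$ continuous on $\R^n$, if and only if $n\le2$;
\item[c)] for the subgradient flows of all locally Lipschitz functions on $\R^n$ if and only if $n\le2$.
\end{enumerate}
\end{corollary}

\subsection{Consequences for desingularization}

\begin{corollary}[length control and the K\L-inequality]\label{KL}
\leavevmode
\begin{enumerate}
\item[a)] Let $f:\R^2\to\R$ be locally Lipschitz, without critical points in $A=[r_0<f<r_1]$, and let $\psi\in\mathcal C^1(r_0,r_1)$. Assume that
\[
\ell(\gamma)\le\psi(f(\gamma(0)))-\psi(f(\gamma(T)))
\]
for all subgradient curves $\gamma:[0,T]\to A$. Then
\begin{equation}\label{KLi}
\psi'(f(x))\,\|p\|\ge1\qquad\text{for all }x\in A,\ p\in\partial f(x).
\end{equation}
\item[b)] For $n\ge3$ there are a locally Lipschitz function $f$ on $\R^n$, a ball $B$ and a value $r_0$ with the following properties. All subgradient curves of $f$ are constant. Yet, for every $r_1>r_0$, no bounded $\psi\in\mathcal C^1(r_0,r_1)$ satisfies \eqref{KLi} on $A=B\cap[r_0<f<r_1]$.
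\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.} (a) Let $p$ be a Fr\'echet subgradient at $x\in A$, and let $\gamma$ be the curve from $x$ given by Corollary~\ref{planarflow}. Put $\Delta(t)=f(x)-f(\gamma(t))>0$. As $t\downarrow0$,
\[
\Delta(t)\le(\|p\|+o(1))\,\|\gamma(t)-x\|\le(\|p\|+o(1))\,(\psi'(f(x))+o(1))\,\Delta(t).
\]
This proves \eqref{KLi} for Fr\'echet subgradients, and the general case follows by taking limits.

(b) Take a smooth $f_0$ with a bounded gradient curve of infinite length, for instance the planar example of \cite[Chapter 1]{PdM} with dummy variables added. Parametrize this curve by arc length as $\gamma:[0,\infty)\to B$, and apply Theorem~A with $\eps=1/2$. Along $\gamma$ we have $(f\circ\gamma)'\le-\frac12\|\nabla f_0\|$, and all subgradients of $f$ have norm at most $\frac32\|\nabla f_0\|$. Let $r_0$ be the limit of $f\circ\gamma$. Then \eqref{KLi} would give $(\psi\circ f\circ\gamma)'\le-1/3$ for almost all large times, so $\psi$ would be unbounded. \hfill$\Box$

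\begin{remark}[the assumptions of \cite{DT}]
Let $S$ and $f$ be as in Corollary~\ref{nosweep}. Put $\widetilde S(t)=S(r(t))$, where $r(t)=\frac12+\frac t2\sin\frac1t$ for $t\in(0,1]$. All orbits of $\widetilde S$ are constant, so the bounds on the lengths of orbits in \cite[Theorem A]{DT} hold trivially. By \eqref{level}, the nonzero normals to the graph of $\widetilde S$ are positive multiples of vectors $(r'(t),p)$ with $p\in\partial f(x)$. The oriented talweg of \cite{DT} is therefore at least a constant multiple of $\max\{r',0\}$, which is not integrable near $0$. So that characterization does not extend to graphs with Lipschitz boundary unless the existence of orbits is assumed.
\end{remark}

\section{Proofs}\label{proofs}

We build an obstacle to the flow in Subsection~\ref{aux} and iterate it in Subsection~\ref{proofA}. Subsections~\ref{poly} and~\ref{proofB}, which concern the plane, are independent of the first two.

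\subsection{Auxiliary results}\label{aux}

Let $Z\subset\R^2$ be the union of $\Z^2$ and of the lines $\{w_i\in\frac12+\Z\}$, $i=1,2$.

\begin{lemma}[a lattice of traps]\label{trap}
There are $\kappa>0$ and a bounded Lipschitz function $g:\R\times\R^2\to\R$, smooth outside $\R\times Z$, with the following property. Let $w:I\to\R^2$ be a Lipschitz curve on an interval $I$. Suppose that for almost every $z\in I$ there is $(\alpha,\beta)\in\partial g(z,w(z))$ with
\begin{equation}\label{model}
\|w'(z)+\beta\|\le\kappa .
\end{equation}
Then $w(z)\notin Z$ for almost every $z$, and $|I|\le8$.
\end{lemma}

\noindent\textbf{Proof.} \emph{Step 1: a nonvanishing field with zero mean.} Choose a smooth function $a:\R\to[0,1]$, supported in $(-1,1)$, with $\sum_{j\in\Z}a(u+j)^2=1$ for all $u$. For $N\ge2$ and $\rho>0$ put $a_j=a(j+\log_N\rho)$ and
\[
s(z,\rho)=\sum_{j\in\Z}a_j\cos(N^jz),\qquad \xi(z,\rho)=(s,\,2s^2-1).
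\]
At most two consecutive coefficients $a_j$ are nonzero, and their indices satisfy $N^{-1}\le N^j\rho\le N$. We have $\|\xi\|^2=4s^4-3s^2+1\ge7/16$ and $|\rho\,\partial_\rho s|\le2\|a'\|_\infty/\log N$. We fix $N$ so large that
\begin{equation}\label{xi}
\|\xi\|\ge\tfrac58,\qquad\|\rho\,\partial_\rho\xi\|\le\tfrac18 .
\end{equation}
In this proof, $C$ denotes constants that depend only on $a$, $N$ and the cutoff $\chi$ chosen below. Clearly $\|\xi\|+\|\rho\,\partial_z\xi\|\le C$. Moreover,
\[
2s^2-1=\sum_ja_j^2\cos(2N^jz)+2\sum_ja_ja_{j+1}\big[\cos((N+1)N^jz)+\cos((N-1)N^jz)\big].
\]
Thus all frequencies that occur in $\xi$ are at least $1/(N\rho)$. The primitive $\Xi(z,\rho)=\int_0^z\xi(z',\rho)\,dz'$ therefore satisfies $\|\partial_\rho^l\Xi\|\le C\rho^{1-l}$ for $l=0,1,2$.

\smallskip
\emph{Step 2: the function.} Let $\chi$ be smooth, equal to $1$ on $[0,\frac18]$ and to $0$ on $[\frac14,\infty)$. For $w\in[-\frac12,\frac12]^2\setminus\{0\}$ set
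\[
G(z,w)=\chi(\|w\|)\langle\xi(z,\|w\|),w\rangle,\qquad
\Phi(z,w)=\nabla_w\big[\chi(\|w\|)\langle\Xi(z,\|w\|),w\rangle\big].
\]
Set both equal to zero at $w=0$, and extend them $\Z^2$-periodically in $w$. By Step~1 they are Lipschitz. Outside $\R\times\Z^2$ they are smooth and satisfy
\begin{equation}\label{corr}
\partial_z\Phi=\nabla_wG,\qquad\|\Phi\|\le C\,d(w,\Z^2),\qquad\|D_w\Phi\|+\|\nabla_wG\|\le C.
\end{equation}
For a large number $K$, to be fixed in Step~4, we define
\[
g(z,w)=\tfrac14\,d(w,\Z^2)+G(Kz,w).
\]

\emph{Step 3: no time is spent in $Z$.} For $0<\|w\|<\frac18$, \eqref{xi} gives $\|\nabla_wg\|\ge\frac58-\frac18-\frac14=\frac14$. Let $(\alpha,\beta)$ be a Fr\'echet subgradient at a point $(z,0)$. At $w=-\rho\,\xi/\|\xi\|$, with $\xi=\xi(Kz,\rho)$ and $\rho$ small, we have $g(z,w)-g(z,0)\le-\frac38\rho$. Hence $\|\beta\|\ge\frac38$. It follows that all limiting subgradients at points of $\R\times\Z^2$ satisfy $\|\beta\|\ge\frac14$.

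Near a point with $w_i\in\frac12+\Z$, the function $g$ is the minimum of finitely many smooth functions $\frac14\|w-k\|$, $k\in\Z^2$. So every limiting subgradient there has $\beta=(w-k)/(4\|w-k\|)$ for some nearest lattice point $k$. This gives $|\beta_i|\ge1/(4\sqrt2)>1/6$.

Take $\kappa\le1/6$. By \eqref{model}, $w'\ne0$ almost everywhere on $\{w\in\Z^2\}$, and $w_i'\ne0$ almost everywhere on $\{w_i\in\frac12+\Z\}$. These sets of times are therefore null.

\smallskip
\emph{Step 4: averaging.} The curve $y(z)=w(z)+K^{-1}\Phi(Kz,w(z))$ is Lipschitz. Consider a time $z$ at which \eqref{model} holds and $w(z)\notin Z$. After an integer translation, $w=w(z)$ lies in $(-\frac12,\frac12)^2\setminus\{0\}$. We have $\|y-w\|\le C\|w\|/K$, and $y=w$ if $\|w\|\ge\frac14$. For large $K$, the point $y$ thus lies in the same punctured square. By \eqref{model} and \eqref{corr},
\[
y'=w'+\nabla_wG(Kz,w)+K^{-1}D_w\Phi(Kz,w)\,w'=-\frac{w}{4\|w\|}+R,
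\]
where $\|R\|\le\kappa+C/K$. Consequently
\[
\frac{d}{dz}\,d(y(z),\Z^2)=\Big\langle\frac y{\|y\|},y'\Big\rangle\le-\frac14+\kappa+\frac CK\le-\frac18
\]
if $\kappa=1/16$ and $K$ is large. By Step~3 this holds almost everywhere on $I$. Since $0\le d(\cdot,\Z^2)\le1$, we conclude that $|I|\le8$. \hfill$\Box$

\bigskip

We next fill a cube with a rescaled copy of this lattice. We use Whitney's extension theorem in the following form \cite[Chapter VI, \S2]{St}: an $M$-Lipschitz function on a closed subset of $\R^n$, bounded by $M$, has a $C_nM$-Lipschitz extension to $\R^n$ that is smooth outside this subset.

\begin{lemma}[blocking a cube]\label{cube}
Let $n\ge3$. There are $C_0,\eps_0>0$ with the following property. Let $Q$ be an open cube with sides parallel to the axes, and let $\|p-\one\|\le\frac14$, $0<\eps\le\eps_0$ and $\delta>0$. Then there are a $C_0\eps$-Lipschitz function $h$ on $\R^n$ and a compact set $\Sigma\subset Q$ such that:
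\begin{enumerate}
\item[a)] $h$ vanishes outside $Q$ and is smooth on $Q\setminus\Sigma$, and $\Sigma$ lies in finitely many hyperplanes;
\item[b)] if a unit speed curve $\gamma:I\to Q$ satisfies
\begin{equation}\label{cubeinc}
\dot\gamma(t)\in\R_+\big(p-\partial h(\gamma(t))+\eps^2\BB\big)\quad\text{a.e.},
\end{equation}
then $|I|\le\delta$ and $\gamma(t)\notin\Sigma$ for almost every $t$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Choose orthonormal coordinates $(z,w,v)\in\R\times\R^2\times\R^{n-3}$ in which $p=(\|p\|,0,0)$. For $\eta>0$ set
\[
h_0(z,w,v)=\|p\|\,\eta\,\eps^2\,g\Big(\frac z\eta,\frac w{\eta\eps}\Big).
\]
Its subgradients are the vectors $\|p\|(\eps^2\alpha,\eps\beta,0)$, where $(\alpha,\beta)$ is a subgradient of $g$ at the corresponding point. So its Lipschitz constant is $O(\eps)$, while $\|h_0\|_\infty=O(\eta)$.

Let $Q'\subset Q$ be the concentric closed cube at a small distance $\delta'$ from $\partial Q$. Set $h=h_0$ on $Q'$ and $h=0$ outside $Q$. If $\eta$ is small enough in terms of $\eps$ and $\delta'$, this function is bounded by $\eps$ and is $O(\eps)$-Lipschitz. Whitney's theorem extends it to a $C_0\eps$-Lipschitz function that is smooth on $Q\setminus Q'$. Then (a) holds with
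\[
\Sigma=\partial Q'\cup\big(Q'\cap\{w/(\eta\eps)\in Z\}\big).
\]

Let $\gamma$ satisfy \eqref{cubeinc}. For small $\eps_0$, the set in parentheses lies in $\one+\frac12\BB$. Hence each of the original coordinates increases along $\gamma$ at rate at least $1/(3\sqrt n)$. It follows that $\gamma$ spends no time in $\partial Q'$, that it spends time at most $6n^{3/2}\delta'$ in $Q\setminus Q'$, and that the times it spends in the interior of $Q'$ form an interval.

On this interval, $\dot\gamma$ is a positive multiple of $(1,-\eps\beta,0)+O(\eps^2)$. So $\dot z\ge\frac12$ and $dw/dz=-\eps\beta+O(\eps^2)$. As a function of $z/\eta$, the curve $w/(\eta\eps)$ satisfies \eqref{model} with $O(\eps)$ in place of $\kappa$. If $\eps_0$ is small, Lemma~\ref{trap} shows that the interval has length at most $16\eta$ and that $\gamma\notin\Sigma$ almost everywhere on it. It remains to take $\delta'$, and then $\eta$, sufficiently small. \hfill$\Box$

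\subsection{Proof of Theorem A}\label{proofA}

We first treat functions whose gradient is almost constant.

\begin{proposition}[the almost linear case]\label{flat}
Let $n\ge3$ and let $\Omega\subset\R^n$ be bounded and open. Let $f_0\in\mathcal C^1(\Omega)$ satisfy $\|\nabla f_0+\one\|\le\frac18$, and let $0<\eps\le\frac18$. There is an $\eps$-Lipschitz function $h$ on $\R^n$, vanishing outside $\Omega$, such that $f=f_0+h$ has no nonconstant subgradient path in $\Omega$. Moreover, $f$ is strictly differentiable on $\Omega$ outside a countable union of hyperplanes.
\end{proposition}

\noindent\textbf{Proof.} Choose numbers $\eps_j\in(0,\eps_0]$ with
\[
C_0\sum_{j\ge1}\eps_j\le\eps,\qquad C_0\sum_{i>j}\eps_i\le\tfrac12\eps_j^2\quad\text{for all }j\ge1.
\]
We construct open sets $\Omega=\Omega_0\supset\Omega_1\supset\cdots$ and $C_0\eps_j$-Lipschitz functions $h_j$ such that $f_j=f_0+h_1+\dots+h_j$ is $\mathcal C^1$ on $\Omega_j$.

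Assume that $\Omega_{j-1}$ and $f_{j-1}$ are given. Consider the maximal closed dyadic cubes that lie in $\Omega_{j-1}$ and on which $\nabla f_{j-1}$ oscillates by at most $\frac12\eps_j^2$. They cover $\Omega_{j-1}$, and their interiors form a disjoint family $\mathcal Q_j$. For $Q\in\mathcal Q_j$, let $p_Q$ be the value of $-\nabla f_{j-1}$ at the center, so that $\|p_Q-\one\|\le\frac14$. Choose $\delta_Q>0$ with $\sum_{Q\in\mathcal Q_j}\delta_Q\le2^{-j}$. Lemma~\ref{cube}, applied to $(Q,p_Q,\eps_j,\delta_Q)$, gives $h_Q$ and $\Sigma_Q$. Set
\[
h_j=\sum_{Q\in\mathcal Q_j}h_Q,\qquad\Omega_j=\bigcup_{Q\in\mathcal Q_j}(Q\setminus\Sigma_Q).
\]
Since the cubes are disjoint, $h_j$ is $C_0\eps_j$-Lipschitz. This completes the induction.

The sum $h=\sum_jh_j$ is $\eps$-Lipschitz and vanishes outside $\Omega$. The Lipschitz constant of $f-f_j$ tends to zero, so $f$ is strictly differentiable on $\bigcap_j\Omega_j$. The rest of $\Omega$ lies in countably many hyperplanes. By \eqref{sum},
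\begin{equation}\label{robust}
-\partial f(x)\subset p_Q-\partial h_Q(x)+\eps_j^2\BB\qquad\text{for }x\in Q\in\mathcal Q_j .
\end{equation}

Let $\gamma:I\to\Omega$ be a unit speed subgradient path of $f$. Since $-\partial f\subset\one+\frac14\BB$, all coordinates increase strictly along $\gamma$. Hence $\gamma$ meets the boundaries of dyadic cubes at countably many times only, and $\gamma^{-1}(Q)$ is an interval for each $Q\in\mathcal Q_j$. By \eqref{robust} and Lemma~\ref{cube}, this interval has length at most $\delta_Q$, and $\gamma^{-1}(\Sigma_Q)$ is null. By induction on $j$, we get $\gamma(t)\in\Omega_j$ for almost every $t$. Therefore
\[
|I|\le\sum_{Q\in\mathcal Q_j}\delta_Q\le2^{-j}\qquad\text{for every }j,
\]
and $I$ is reduced to a point. \hfill$\Box$

\bigskip

We now prove Theorem~A. We may assume that $\eps\le1/(4\sqrt n)$. At each point where $\nabla f_0\ne0$, there are orthonormal coordinates in which $\nabla f_0=-\lambda\one$ with $\lambda>0$. So we can cover $[\nabla f_0\ne0]$ by a sequence of open cubes $Q_i$ of diameter at most $1$, each with its own coordinates, such that
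\[
\|\nabla f_0+\lambda_i\one\|\le\lambda_i/8\quad\text{on }\overline{Q_i},\qquad\lambda_i>0.
\]
The sets $W_i=Q_i\setminus\bigcup_{l<i}\overline{Q_l}$ are open and disjoint. They cover $[\nabla f_0\neq0]$ up to the boundaries of the cubes.

Apply Proposition~\ref{flat} to $f_0/\lambda_i$ on $W_i$, and multiply by $\lambda_i$. This gives a function $h^i$ that vanishes outside $W_i$, and whose Lipschitz constant we may take below $\eps\min\{1,\inf_{Q_i}\|\nabla f_0\|\}$. Then $h=\sum_ih^i$ is Lipschitz and $|h|\le\eps$. Also $\|\nabla h\|\le\eps\min\{1,\|\nabla f_0\|\}$ almost everywhere. The right-hand side is continuous, so (a) follows. In particular, $f$ is strictly differentiable at the critical points of $f_0$, and (b) follows too.

Suppose that $\gamma$ is a nonconstant subgradient path of $f$, parametrized by arc length. It spends no time in the critical set, where $\partial f=\{0\}$. On $\overline{Q_i}$ we have $-\partial f\subset\lambda_i(\one+\frac58\BB)$, so no subgradient is parallel to a face of $Q_i$. Hence $\gamma$ spends no time in $\partial Q_i$ either. It must therefore meet some $W_i$. It then has a nonconstant subarc in $W_i$, which contradicts Proposition~\ref{flat}. \hfill$\Box$

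\subsection{Limits of catching-up polygons in the plane}\label{poly}

From now on we work under the assumptions of Theorem~B. We put $U(t)=\R^2\setminus S(t)=[f>-t]$. These open sets increase with $t$.

Consider a catching-up polygon $P$ from $x_0$, and let $r_i=\|x_i-x_{i-1}\|$. By induction, using \eqref{Lip} and the continuity of $f$, we have $0<r_i\le L(t_i-t_{i-1})$ and $f(x_i)=-t_i$. The open disc with center $x_{i-1}$ and radius $r_i$ lies in $U(t_i)$. We call it the \emph{disc of the edge} $[x_{i-1},x_i]$. Thus $P$ is $L$-Lipschitz and
\begin{equation}\label{past}
P([0,t_i))\subset U(t_i),\qquad P([0,t_i])\subset[f\ge-t_i].
\end{equation}
Let $\mathcal W$ be the set of uniform limits of such polygons with mesh tending to zero. It is a nonempty compact subset of $\mathcal C([0,b];\R^2)$. Every $\gamma\in\mathcal W$ is $L$-Lipschitz and satisfies $f(\gamma(t))=-t$. We have to show that $\mathcal W$ contains an orbit.

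The dimension enters through the following observation.

\begin{lemma}[an enclosed point produces a normal]\label{pit}
Let $C\subset\R^2$ be closed, $x\in C$, and let $B$ be an open disc. Let $e,u$ be unit vectors with $\langle e,u\rangle>0$, and put $R=x+\R_+u$. Suppose that a path in $B\setminus(C\cup R)$ joins two points $q,q'$ of the half-plane $\{\langle e,\cdot-x\rangle>0\}$, which lie strictly on opposite sides of the line $x+\R u$. Then $-e$ is a proximal normal to $C$ at some point of $B$.
\end{lemma}

\noindent\textbf{Proof.} Close the path with the segment $[q',q]$. This segment crosses $R$ exactly once, so the resulting loop has winding number $\pm1$ around $x$. The component $G$ of $x$ in the complement of the loop is therefore contained in $B$. The points of $C\cap\partial G$ lie on the segment, where $\langle e,\cdot\rangle>\langle e,x\rangle$. So the minimum of $\langle e,\cdot\rangle$ on $C\cap\overline G$ is attained at a point of $G$. This point is a local minimizer on $C$, and $-e$ is a proximal normal there. \hfill$\Box$

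\bigskip

For the rest of this subsection we fix a curve $\gamma\in\mathcal W$ that is \emph{not} an orbit.

\begin{lemma}[localization]\label{loc}
There exist orthonormal coordinates $(X,Y)$, numbers $\alpha\in(0,1)$ and $c>0$, an open disc $B$, an interval $J=[a,a']\subset(0,b)$ with $\gamma(J)\subset B$, and a nonempty measurable set $E\subset(a,a')$ consisting of density points of $E$, with the following properties. Put $\sigma=\tan(\alpha/8)$ and $K=\{|X|\le\sigma Y\}$.
\begin{enumerate}
\item[(E1)] If $t\in E$ and $v\ne0$ is a proximal normal to $S(t)$ at a point of $B$, then $-v$ makes an angle at least $\alpha$ with $(0,1)$.
\item[(E2)] If $s\in E$ and $t\in J\setminus\{s\}$, then $v=(\gamma(t)-\gamma(s))/(t-s)$ satisfies $|X(v)|\le\frac\sigma4Y(v)$ and $v+c\BB\subset K$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} For an open disc $B$ and an open arc $\Gamma$ of the unit circle, consider the set of times $t$ such that $\gamma(t)\in B$, the derivative $\dot\gamma(t)$ is nonzero with direction in $\Gamma$, and $S(t)$ has no proximal normal in $-\Gamma$ at any point of $B$. This set is measurable, because the times violating the last condition form the projection of a Borel set. Countably many such sets cover all times at which $\dot\gamma(t)$ exists and $-\dot\gamma(t)\notin N_{S(t)}(\gamma(t))$. So one of them has positive measure.

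By the theorems of Lusin and Egorov, it has a subset $E_0$ of positive measure on which $\dot\gamma$ is continuous and the difference quotients of $\gamma$ converge uniformly. Let $\bar t\in E_0\cap(0,b)$ be a density point. Choose coordinates in which $\dot\gamma(\bar t)$ is a positive multiple of $(0,1)$, and choose $\alpha$ small enough for (E1). Let $J$ be a short interval around $\bar t$, and let $E$ be the set of density points of $E_0$ that lie in $E_0\cap(a,a')$. \hfill$\Box$

\bigskip

Note that $\sigma<1/7$. We call a unit vector \emph{steep} if its angle with $(0,1)$ is at most $\alpha/8$. We fix $\eps>0$ so small that
\[
2\sqrt{2\eps}<\sin(\alpha/2),\qquad(1-2\eps)\cos(\alpha/4)>\cos(3\alpha/8).
\]
An edge $[x_{i-1},x_i]$ of a catching-up polygon is \emph{regular} if $E$ meets the interval $(t_i-\eps r_i/L,\,t_i]$. This interval is contained in $(t_{i-1},t_i]$. Therefore the irregular edges whose steps lie in an interval $I$ have total length at most
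\begin{equation}\label{irr}
(L/\eps)\,|I\setminus E|.
\end{equation}

\begin{lemma}[a forbidden crossing]\label{cross}
Let $[x_{i-1},x_i]$ be a regular edge whose closed disc lies in $B$. Let $e,u$ be steep vectors, and put $R=x_i+\R_+u$. Let $q$ be a point with $\langle e,q-x_i\rangle>0$, such that $q$ and $x_{i-1}$ lie strictly on opposite sides of $x_i+\R u$. Then no path in $(B\cap[f\ge-t_{i-1}])\setminus R$ joins $x_{i-1}$ to $q$.
\end{lemma}

\noindent\textbf{Proof.} Write $r=r_i$ and $x_i-x_{i-1}=r\nu$. Take $t\in E\cap(t_i-\eps r/L,t_i]$. Then $x_i\in S(t)$. Applying \eqref{Lip} at a nearest point of $S(t)$ to $x_{i-1}$, we get
\begin{equation}\label{almost}
d(x_{i-1},S(t))\ge(1-\eps)r.
\end{equation}
Let $m$ be the midpoint of the edge, and let $m+rv$ be a nearest point of $S(t)$ to $m$. This point lies in $B$. We have $\|v\|\le\frac12$ and $\|\nu/2+v\|\ge1-\eps$. The parallelogram law gives $\|\nu/2-v\|^2\le2\eps$, so the angle between $\nu$ and $v$ is less than $\alpha/2$. Since $-v$ is a proximal normal, (E1) shows that the angle between $\nu$ and $(0,1)$ exceeds $\alpha/2$. Hence $\langle e,\nu\rangle\le\cos(3\alpha/8)$.

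The point $q'=x_{i-1}+(1-2\eps)ru$ therefore satisfies $\langle e,q'-x_i\rangle>0$. The segment $[q',x_{i-1}]$ is parallel to $R$ and misses it, and it lies in $B\cap U(t)$ by \eqref{almost}. A path as in the statement would also lie in $U(t)$, since $t>t_{i-1}$. Joining it to this segment and applying Lemma~\ref{pit} with $C=S(t)$ and $x=x_i$, we would contradict (E1). \hfill$\Box$

\bigskip

For $s\in E$, let $V(s)$ be the connected component of $B\cap U(s)$ that contains $\gamma([a,s))$. We set
\[
D=\{Y\le-\sigma|X|\},\qquad\phi=\sigma Y-X.
\]
The linear form $\phi$ is nonnegative on $K$ and has norm between $1$ and $2$. It vanishes on the steep vector $u$ that is proportional to $(\sigma,1)$. Everything fixed so far is symmetric under the reflection $X\mapsto-X$.

\begin{lemma}[the curve follows a corner]\label{corner}
For every $s\in E$ we have $V(s)\subset\gamma(s)+D$.
\end{lemma}

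\noindent\textbf{Proof.} Take $\gamma(s)$ as the origin, and suppose that the inclusion fails. Then for one of the two steep vectors $e$ proportional to $(\pm\sigma,1)$, there is a path in $V(s)$ from $\gamma(a)$ to a point where $\langle e,\cdot\rangle>0$. By (E2), $\langle e,\gamma(a)\rangle<0$. The path is at some distance $\rho>0$ from the origin, because $0\notin U(s)$.

Fix a small $\eta\in(0,\rho/10)$. Stop the path at its first point $q$ with $\langle e,q\rangle=\eta$, and call the stopped path $W$. Since $\|q\|\ge\rho$, we have $|Y(q)|\le\|q\|/4$. After a reflection we may assume that $X(q)<0$, and then $\phi(q)>\rho/2$. For every $x$ with $\|x\|<\eta$ it follows that
\begin{equation}\label{wall}
\langle e,q-x\rangle>0,\qquad\phi(q)>\phi(x),\qquad W\cap(x+\R_+u)=\emptyset .
\end{equation}
The last assertion holds because the ray meets $\{\langle e,\cdot\rangle\le\eta\}$ only within distance $4\eta$ of the origin.

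By (E2), $\phi\circ\gamma<0$ on $[a,s)$ and $\phi(\gamma(s+h))\ge ch$ for small $h>0$. Since $s$ is a density point of $E$, we can fix $h$ so small that
\[
Lh<\eta/2,\qquad(L/\eps)\,|[s,s+h]\setminus E|<ch/6 .
\]
Let $P_k\to\gamma$ be catching-up polygons with mesh tending to zero, and let $k$ be large. After time $a$, the function $\phi\circ P_k$ reaches each level in $[ch/3,2ch/3]$ for the first time during a step contained in $[s,s+h]$. The corresponding edges have total length at least $ch/6$. By \eqref{irr}, one of them, say $[x_{i-1},x_i]$, is regular. It satisfies
\[
\|x_i\|<\eta,\qquad\phi(x_i)>0,\qquad\phi\circ P_k<\phi(x_i)\ \text{ on }[a,t_{i-1}].
\]

Now follow $P_k$ backwards from $x_{i-1}$ to $P_k(a)$, then the segment $[P_k(a),\gamma(a)]$, and then $W$. For large $k$, this segment lies in $B\cap U(s)\cap\{\phi<0\}$. By \eqref{past}, the whole path lies in $B\cap[f\ge-t_{i-1}]$. Its first two pieces miss the ray $x_i+\R_+u$, because $\phi<\phi(x_i)$ on them. The third piece misses it by \eqref{wall}. Finally, $\phi(x_{i-1})<\phi(x_i)<\phi(q)$ and $\langle e,q-x_i\rangle>0$. This contradicts Lemma~\ref{cross}. \hfill$\Box$

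\bigskip

We now show that a single long step pushes the algorithm away from $\gamma$. Let $F\subset(0,b)$ be finite. Let $h>0$ be so small that the intervals $[r-h,r]$, $r\in F$, are disjoint and contained in $(0,b)$. An \emph{$(F,h)$-limit} is a uniform limit of catching-up polygons $P_k$ from $x_0$ that have these intervals among their steps, while the maximal length of their other steps tends to zero. We call the former steps and their edges \emph{long}, and the latter \emph{short}. Such limits exist by the Arzel\`a--Ascoli theorem.

\begin{proposition}[instability]\label{unstable}
There are $s\in(0,b)$ and $\eta>0$, depending on $\gamma$, with the following property. For every finite set $F\subset(0,b)$ containing $s$, and all sufficiently small $h>0$, every $(F,h)$-limit $\beta$ satisfies $\|\beta-\gamma\|_\infty>\eta$.
\end{proposition}

\noindent\textbf{Proof.} Fix $s\in E$, and fix $\theta\in(0,\frac14)$ with $L\theta(1+1/\eps)<c/4$. Choose $\delta>0$ with $s+\delta<a'$ and
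\[
|[s,t]\setminus E|\le\theta(t-s)\qquad\text{for }t\in[s,s+\delta].
\]
Then choose $\eta\in(0,c\delta/4]$ with $\gamma(a)+2\eta\BB\subset U(s)$ and $\gamma(J)+3\eta\BB\subset B$. Given $F$, let $h$ be so small that $Lh<\eta$, that $s-h>a$, and that for every $t>s$ the long steps occupy at most $\theta(t-s)$ of $[s,t]$.

Suppose that an $(F,h)$-limit $\beta=\lim P_k$ satisfies $\|\beta-\gamma\|_\infty\le\eta$. For large $k$ we have $\|P_k-\gamma\|_\infty<2\eta$. So $P_k(J)$ and the closed discs of the edges starting at times in $J$ lie in $B$. The segment $[P_k(a),\gamma(a)]$ lies in $V(s)$. By \eqref{past},
\begin{equation}\label{inV}
P_k([a,t_{i-1}])\subset V(t)\qquad\text{whenever }t\in E,\ t\ge s,\ t>t_{i-1}\ge a.
\end{equation}

\emph{Step 1: the long step misses the corner.} By \eqref{inV} and Lemma~\ref{corner}, the disc of the edge with step $[s-h,s]$ lies in $\gamma(s)+D$. In the limit, the closed disc with center $\beta(s-h)$ passing through $\beta(s)$ lies in $\gamma(s)+D$. Its radius is positive, since $f$ takes different values at these two points. The opening of $D$ is less than $\pi$, so this disc does not contain the vertex. Hence $\beta(s)\ne\gamma(s)$.

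Let $t^*$ be the first time $t\ge s$ at which
\[
\|\beta(t)-\gamma(t)\|\le c(t-s)/4 .
\]
Then $s<t^*\le s+\delta$, and $\beta(t)\ne\gamma(t)$ for all $t\in[s,t^*]$. Outside the interiors of the long steps we have $f(\beta(t))=-t$. For such times $t\in[s,t^*]$, the point $\beta(t)$ therefore does not belong to $\gamma([0,b])$. By compactness there is $\rho>0$ such that, for large $k$,
\begin{equation}\label{away}
\text{every short edge with step meeting $[s,t^*]$ is at distance $\ge\rho$ from }\gamma([0,b]).
\end{equation}

\emph{Step 2: the polygon crosses a family of cones.} For $r\in E^*:=E\cap(s,\frac{s+t^*}2]$ put $K_r=\gamma(r)+K$. By (E2), $K_r$ contains the disc with center $\gamma(t^*)$ and radius $c(t^*-s)/2$. So for large $k$ we have $P_k(t^*)\in K_r$ for all $r\in E^*$. On the other hand, $P_k([a,s])$ lies in $\gamma(s)+D$, which is disjoint from $K_r$. Thus, after time $a$, the polygon first meets $K_r$ at a time in $(s,t^*]$ and at a point $z_r\in\partial K_r$. For $r<r'$ in $E^*$, (E2) gives $K_{r'}+c(r'-r)\BB\subset K_r$. Therefore
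\begin{equation}\label{sep}
\|z_r-z_{r'}\|\ge c\,|r-r'|\qquad\text{for all }r,r'\in E^*.
\end{equation}

\emph{Step 3: no such crossing occurs on a short regular edge.} Suppose that the first contact with $K_r$ occurs at a time in $(t_{i-1},t_i]$, and that this edge is short and regular. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $r$. Take $\gamma(r)$ as the origin. By \eqref{away}, and after a reflection, $z_r=(\sigma y,y)$ with $y\ge\rho/2$. Near $z_r$ the cone $K$ coincides with $\{\phi\ge0\}$, so
\[
\phi(x_{i-1})<0\le\phi(x_i)=o(1).
\]
The ray $R=x_i+\R_+u$ lies in $\{\frac\sigma2Y<X\le\sigma Y\}\subset K$. It misses $\gamma(J)$, which lies in $\{|X|\le\frac\sigma4|Y|\}$ by (E2). It misses $P_k([a,t_{i-1}])$, since the polygon has not yet met $K$. It also misses the segment $[P_k(a),\gamma(a)]$, which lies in $\gamma(s)+D$.

Choose $t\in E\cap(t_{i-1},t_i]$. By \eqref{inV} and Lemma~\ref{corner}, $x_{i-1}\in\gamma(t)+D$. Together with \eqref{away}, this gives $Y(\gamma(t))\ge Y(x_{i-1})+\sigma\rho/2$. So the point $q=\gamma(t_{i-1})$ satisfies
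\[
Y(q)\ge y+\sigma\rho/2-o(1)>Y(x_i),\qquad\phi(q)\ge\tfrac34\sigma Y(q)>\phi(x_i)
\]
for large $k$. Follow $P_k$ backwards from $x_{i-1}$ to $P_k(a)$, then the segment to $\gamma(a)$, and then $\gamma$ up to $q$. This path lies in $(B\cap[f\ge-t_{i-1}])\setminus R$. This contradicts Lemma~\ref{cross} with $e=(0,1)$.

\smallskip
\emph{Step 4: counting.} By Step~3, all points $z_r$ lie on the part of $P_k([s,t^*])$ formed by long or irregular edges. By \eqref{irr} and the choice of $h$, this part has length at most $L\theta(1+1/\eps)(t^*-s)+o(1)$. The term $o(1)$ accounts for a short step containing $t^*$. By \eqref{sep}, the same part has length at least $c|E^*|$. Letting $k\to\infty$, we obtain
\[
\tfrac38\,c\,(t^*-s)\le c|E^*|\le L\theta(1+1/\eps)(t^*-s)<\tfrac14\,c\,(t^*-s),
\]
which is absurd. \hfill$\Box$

\subsection{Proof of Theorem B}\label{proofB}

Assume that $\mathcal W$ contains no orbit. Proposition~\ref{unstable} attaches a time $s_\gamma$ and a radius $\eta_\gamma$ to each $\gamma\in\mathcal W$. By compactness, there are $\gamma_1,\dots,\gamma_m\in\mathcal W$ such that the open set
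\[
\mathcal O=\bigcup_{j=1}^m\big\{\beta\in\mathcal C([0,b];\R^2):\ \|\beta-\gamma_j\|_\infty<\eta_{\gamma_j}\big\}
\]
contains $\mathcal W$. Every catching-up polygon from $x_0$ with sufficiently small mesh belongs to $\mathcal O$. Otherwise, a sequence of polygons outside $\mathcal O$ would converge to an element of $\mathcal W\setminus\mathcal O$.

Let $F=\{s_{\gamma_1},\dots,s_{\gamma_m}\}$, let $h$ be small, and let $\beta$ be an $(F,h)$-limit. Then $\beta$ is a limit of polygons of mesh $h$, so $\|\beta-\gamma_j\|_\infty\le\eta_{\gamma_j}$ for some $j$. For $h$ small enough, Proposition~\ref{unstable} excludes this for each of the finitely many indices $j$. This contradiction shows that $\mathcal W$ contains an orbit. \hfill$\Box$

\end{document}
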